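# When Does Momentum Accelerate Non-Log-Concave Sampling? An Exact Spectral Gap and an Exponential Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Langevin algorithms on non-log-concave targets are governed by one of two spectral gaps: $\lambda_*$ for the overdamped dynamics and $\mu_*$ for the underdamped dynamics. Both can be exponentially small in the dimension $d$, and it has been unclear whether momentum can improve the exponent. We settle this question. For every smooth dissipative potential and every friction, we give an exact variational formula for $\mu_*$ and a convergence bound with the optimal prefactor. It follows that a superpolynomial gain requires both superpolynomially small friction and superpolynomially many slow modes. We then show that an exponential gain does occur. On targets concentrated around a long analytic curve, $\mu_*$ reaches $\sqrt{\lambda_*}$ up to a polynomial factor, although $\lambda_*=e^{-\Omega(d)}$ and all problem parameters are polynomial. Leapfrog Hamiltonian Monte Carlo samples these targets with $\mathrm{poly}(d)\,\lambda_*^{-1/2}$ gradient evaluations, which is optimal for the class up to a polynomial factor.

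## 1 Introduction

Most gradient-based samplers for a density $\pi\propto e^{-f}$ on $\mathbb R^d$ discretize one of two diffusions. The underdamped (Hamiltonian) Langevin dynamics, with friction $\gamma>0$ and the mass scaled to one, is

$$
\mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla f(X_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t,\qquad \mathrm dX_t=V_t\,\mathrm dt. \tag{1.1}
$$

The overdamped dynamics is

$$
\mathrm dX_t=-\nabla f(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{1.2}
$$

Suppose $f$ is smooth and dissipative but not convex. Complexity bounds for methods based on (1.2) are then polynomial in the inverse spectral gap $1/\lambda_*$ [2]. Those for methods based on (1.1) are polynomial in the corresponding quantity $1/\mu_*$ [1, 3]. For example, Zou, Xu and Gu [1] show that their SRVR-HMC algorithm samples an $n$-term finite sum with $\widetilde O((n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2})$ component gradients. Both gaps can be exponentially small in $d$, so a difference between their exponents would outweigh every other factor.

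The relation between the gaps is left open in [1]. Its authors treat them as equal when ranking algorithms, and point to double wells [3, 4] for which $\mu_*$ is of order $\sqrt{\lambda_*}$. In those examples, as in the log-concave case, the gap is small because the target is wide. The gain from momentum is then about the width of the target, which is polynomial in the problem parameters. We ask:

*Can momentum take the square root of an exponentially small gap, and if so, when?*

### 1.1 Our contributions

- We give an exact variational formula for $\mu_*$, valid for every smooth dissipative potential and every friction. Although (1.1) is not reversible, we show that the gap controls convergence at all times, with the optimal prefactor $\gamma/(\gamma-2\mu_*)$.
- We prove the sharp comparison $\mu_*(\gamma-\mu_*)\le\lambda_*$. We also prove $\mu_*\le96N\lambda_*/\sqrt{\lambda_N}$ at every friction, where $\lambda_N$ is the $N$-th nonzero eigenvalue of (1.2). Thus the gain is only polynomial for mixtures of polynomially many well-conditioned components, and in any fixed dimension.
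- We exhibit a class of targets with polynomial parameters on which the gain is $e^{\Omega(d)}$ and the full square root is attained. No symmetry or exact conservation law is assumed.
- We show that leapfrog Hamiltonian Monte Carlo (HMC) realizes this gain with an inverse-polynomial step size, and we prove a matching query lower bound for all algorithms.

To our knowledge, this is the first exponential separation between the relaxation times of Hamiltonian and diffusive samplers on smooth dissipative targets with polynomial parameters.

### 1.2 Additional related work

Hypocoercivity gives lower bounds on $\mu_*$ [5, 8, 9, 21]. The lower bound in Corollary 3.4 is due to Cao, Lu and Wang [5], who also obtain the rate $\sqrt{\lambda_*}$ for convex $f$. Eberle and Lörler [6, 7] bound relaxation times from below and show that a square root is the largest possible improvement. Gadat and Miclo [12] compute the semigroup norm for the harmonic oscillator.

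Velocity reversal was used to prove that small eigenvalues are real at low temperature in [10]. Schur complement descriptions of real eigenvalues are known for abstract block operators [11], and variational formulas for nonreversible resolvents are classical [26]. Theorem 3.3(ii) builds on these ideas.

The conductance obstruction to acceleration goes back to Chen, Lovász and Pak [15]. Mangoubi, Pillai and Smith [14] use it to show that HMC does not beat a random walk on certain multimodal densities. Theorem 3.6 combines it with the improved Cheeger inequality of Kwok et al. [13]. Zhou and Suzuki [23] show that no algorithm achieves square-root acceleration on all log-Sobolev targets.

Long random trajectories accelerate HMC on Gaussians [25]. Our acceleration rests on exponentially accurate adiabatic invariants, which come from classical mechanics [16, 17, 18].

**Table 1:** The gain $\mu_*/\lambda_*$ from momentum.

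| Targets | Friction | Gain | |
|---|---|---|---|
| Log-concave | best | $\Theta(\lambda_*^{-1/2})$, polynomial | [5, 6] |
| Rescaled double well | best | about the distance between wells | [3, 4] |
| All | $\gamma\ge\sqrt M$ | $\Theta(1/\gamma)$ | [5, 7], Corollary 3.4 |
| All | any | at most $96N/\sqrt{\lambda_N}$ | Theorem 3.6 |
| **Filaments** | best | $\lambda_*^{-1/2}d^{-O(1)}$, up to $e^{\Omega(d)}$ | Theorems 3.9, 3.11 |

**Notation.** Let $H(x,v)=f(x)+|v|^2/2$ and $\bar\pi\propto e^{-H}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\bar\pi)$, and $\|\cdot\|_0$ for the operator norm on mean-zero functions. The semigroup $P_t$ of (1.1) has generator $\mathcal L=\mathcal A-\gamma\mathcal N$, where

$$
\mathcal A=v\cdot\nabla_x-\nabla f\cdot\nabla_v,\qquad \mathcal N=-\Delta_v+v\cdot\nabla_v .
$$

Let $\mathcal Rg(x,v)=g(x,-v)$, and let $g^\pm=(g\pm\mathcal Rg)/2$ be the even and odd parts of $g$. On odd functions $\mathcal N\ge1$, and we set $\|g\|_{-1}^2=\langle g,\mathcal N^{-1}g\rangle$. The eigenvalues of $\mathcal L_o=-\Delta+\nabla f\cdot\nabla$ are $0=\lambda_0<\lambda_1\le\cdots$, and $\lambda_*=\lambda_1$. The letters $c,C$ denote positive absolute constants.

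## 2 The algorithm

We use Metropolized HMC [22] with a random trajectory length. One leapfrog step of size $\eta$ is

$$
v\leftarrow v-\tfrac\eta2\nabla f(x),\qquad x\leftarrow x+\eta v,\qquad v\leftarrow v-\tfrac\eta2\nabla f(x). \tag{2.1}
$$

---
**Algorithm 1** HMC with long random trajectories

1. **input:** initial point $x_0$, step size $\eta$, maximal length $L$, number of iterations $K$
2. **for** $k=0,\dots,K-1$ **do**
3. &emsp; Draw $v\sim N(0,I)$.
4. &emsp; Set $j=0$ with probability $1/2$ and $j=1$ with probability $1/4$. Otherwise draw $j$ uniformly from $\{1,\dots,L\}$.
5. &emsp; Apply (2.1) $j$ times to $(x_k,v)$, obtaining $(x',v')$.
6. &emsp; Set $x_{k+1}=x'$ with probability $1\wedge e^{H(x_k,v)-H(x',v')}$, and $x_{k+1}=x_k$ otherwise.
7. **output:** $x_K$
---

The integrator matters. For $f(x)=x^2/2$ and small $\gamma,\eta$, the linear part of the update used in [1] has determinant $1-\gamma\eta+\Theta(\eta^2)$. It is therefore unstable unless $\eta=O(\gamma)$. By Corollary 3.4, such a step size spends $\Omega(1/\lambda_*)$ steps per relaxation time, so the gain is lost.

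## 3 Main theory

We work under the standard conditions of [1, 2, 3], with $m\le1\le M$ without loss of generality.

**Assumption 3.1** (Smoothness). $f\in C^\infty(\mathbb R^d)$, and $\nabla f$ is $M$-Lipschitz.

**Assumption 3.2** (Dissipativeness). $x\cdot\nabla f(x)\ge m|x|^2-b$ for all $x$, where $m,b>0$.

### 3.1 The spectral gap for a general potential

Let $\mu=-\lim_{t\to\infty}t^{-1}\log\|P_t\|_0$ be the spectral gap of (1.1), and put $\mu_*=\mu\wedge\gamma/2$. Part (iii) below shows that this truncation gives the true relaxation rate. For $0\le a<\gamma$, define

$$
\mathcal E_a(g)=\gamma\|\nabla_vg\|^2+\big\langle\mathcal Ag,(\gamma\mathcal N-a)^{-1}\mathcal Ag\big\rangle,\qquad \nu(a)=\inf_g\frac{\mathcal E_a(g)}{\operatorname{Var}_{\bar\pi}g}.
$$

The infimum is over nonconstant even $g\in C_c^\infty(\mathbb R^{2d})+\mathbb R$. In particular,

$$
\nu(0)=\inf_g\frac{\gamma\|\nabla_vg\|^2+\gamma^{-1}\|\mathcal Ag\|_{-1}^2}{\operatorname{Var}_{\bar\pi}g}. \tag{3.1}
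$$

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, the following hold for every $\gamma>0$.

(i) If $0\le a\le\mu_*$ and $a<\gamma/2$, then for all $t\ge0$,
$$\|P_t\|_0\le\frac{\gamma}{\gamma-2a}\,e^{-at}.$$

(ii) $\mu_*=\inf\{a\in[0,\gamma):\nu(a)\le a\}\wedge\gamma/2$.

(iii) $\nu(0)/4\le\mu_*\le2\nu(0)$. The relaxation time $t_{\rm rel}=\inf\{t:\|P_t\|_0\le1/e\}$ satisfies $c\le\mu_*t_{\rm rel}\le C$.

**Corollary 3.4.** Under the same assumptions, $\mu_*(\gamma-\mu_*)\le\lambda_*$, and

$$
\frac{c\,\gamma\lambda_*}{\gamma^2+M}\le\mu_*\le\frac{2\lambda_*}\gamma\wedge\sqrt{\lambda_*}.
$$

**Remark 3.5.** For $f(x)=\lambda x^2/2$ and $\gamma^2>4\lambda$, the gap satisfies $\mu(\gamma-\mu)=\lambda$. On linear functions, the corresponding eigenprojection has norm $\gamma/(\gamma-2\mu)$. So the prefactor in (i) and the first inequality of Corollary 3.4 are both sharp.

Corollary 3.4 leaves room for a large gain only at very small friction. The next bound holds at every friction.

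**Theorem 3.6.** Under Assumptions 3.1 and 3.2, for every $N\ge1$,

$$
\sup_{\gamma>0}\mu_*\le\frac{96N}{\sqrt{\lambda_N}}\,\lambda_* .
$$

Moreover, $\lambda_N\ge cm$ for some $N\le(CM(b+d)/m)^d$.

**Remark 3.7.** A mixture of $N$ laws with Poincaré constant at most one has $\lambda_N\ge1$ by the min–max principle (see [24]). The gain is then at most $96N$, however far apart the components are. For a fixed potential at inverse temperature $\beta\to\infty$, the gain is polynomial in $\beta$. No choice of friction, even one depending on $\beta$, improves the Arrhenius exponent.

### 3.2 Exponential acceleration on filaments

Let $\Gamma$ be a smooth closed unit-speed curve of length $\ell$ in $\mathbb R^d$. Let the columns of $F(s)\in\mathbb R^{d\times(d-1)}$ be a parallel orthonormal frame of its normal space. This means $F'=-\Gamma'\kappa^\top$, where $\kappa=F^\top\Gamma''$ is the curvature vector. We use tube coordinates $x=\Gamma(s)+F(s)y$.

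Fix $\alpha\ge20$ and let $R=d^6$. From now on $d$ is sufficiently large in terms of $\alpha$, and $\lesssim$ hides a power of $d$ that depends only on $\alpha$.

**Assumption 3.8** (Filament). Assumptions 3.1 and 3.2 hold with $M,1/m,b\le d^\alpha$. There is a curve $\Gamma$ of length $\ell\le e^d$ with the following properties.

(a) Tube coordinates are injective on $[0,\ell)\times\{|y|<4d\}$. Denote their image by $\mathcal T$.

(b) On $\mathcal T$, the potential is a sum of real functions
$$f=\tfrac12|y|^2+W(s)+W_1(s,y)+W_2 .$$
The functions $\kappa,W,W_1$ extend holomorphically to $\{|\operatorname{Im}s|<R,\ y\in\mathbb C^{d-1},\ |y|<4d\}$. There they satisfy $|W|\le1$ and $|\kappa|,|W_1|\le1/R$. The remainder satisfies $|W_2|+|\nabla W_2|\le e^{-3d}$.

(c) $\int h^2\,\mathrm d\pi\le d^\alpha\big(\int|\nabla h|^2\,\mathrm d\pi+\int_{\mathcal T}h^2\,\mathrm d\pi\big)$ for all $h\in H^1(\pi)$.

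Condition (c) rules out traps outside the tube. The curve may wander irregularly, and $W$ may create exponentially many local modes.

**Theorem 3.9.** Under Assumption 3.8, $\ell^{-2}\lesssim\lambda_*\le C\ell^{-2}$. For every $\gamma>0$,

$$
\gamma\wedge\frac1{\gamma\ell^2}\ \lesssim\ \mu_*\ \le\ C\Big(\gamma\wedge\frac1{\gamma\ell^2}\Big).
$$

In particular, $\mu_*\gtrsim\sqrt{\lambda_*}$ at $\gamma=1/\ell$. By contrast, every $\pi$-reversible Markov chain that moves by at most $d$ per step has spectral gap $O(d^2/\ell^2)$.

The gain survives discretization.

**Theorem 3.10.** Under Assumption 3.8, run Algorithm 1 with $\eta=d^{-5}$, $2\ell\le L\eta\le4\ell$ and $K=\lceil Cd^{11}\rceil$. Suppose $x_0$ has density at most $e^{2d}$ with respect to $\pi$. Then the law of $x_K$ is within $e^{-d}$ of $\pi$ in total variation. The number of evaluations of $f$ and $\nabla f$ is

$$
O(d^{16}\ell)=O\big(d^{16}\lambda_*^{-1/2}\big).
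$$

One admissible start is a standard Gaussian centered at any point of $\Gamma$, conditioned on the ball of radius $d$ around that point. Its density with respect to $\pi$ is $O(\ell)$.

The last theorem shows that exponentially long filaments exist and that Algorithm 1 is optimal on the class.

**Theorem 3.11.** For all large $d$, there is a finite family of potentials satisfying Assumption 3.8 with $\alpha=20$. Their curves pass through the origin and have lengths within a constant factor of a common value $\ell=e^{\Omega(d)}$. Suppose a randomized algorithm queries $f$ and its derivatives and samples every member within total variation $1/4$. Then it needs $\Omega(\ell/d^9)\gtrsim\lambda_*^{-1/2}$ queries in the worst case.

**Remark 3.12.** The mechanism is as follows. To turn around, a particle moving along the curve must pass its longitudinal energy to the transverse oscillations. Analyticity makes this exchange exponentially slow, for both the exact flow and the leapfrog map. The particle therefore travels around the whole curve in time $O(\ell)$, whereas diffusion takes time $\ell^2$. By Lemma A.2, filaments have $\lambda_N\gtrsim1$ for $N=\lceil\ell\rceil$. Hence the linear dependence on $N$ in Theorem 3.6 is also optimal.

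## 4 Conclusions

We determined the underdamped spectral gap for every smooth dissipative potential. Momentum cannot improve the exponent at inverse-polynomial friction or with polynomially many slow modes. It halves the exponent on analytic filaments, which is the largest improvement possible, and leapfrog HMC attains this with nearly optimal query complexity. We have not optimized the powers of $d$. Theorem 3.10 uses full gradients, so an $n$-term sum costs a further factor $n$. Whether variance reduction can lower that factor while keeping the square root remains open.

# A Proof of main theory

## A.1 Proof of Theorem 3.3

We use two standard facts. First, $C_c^\infty$ is a core for $\mathcal L$ [20, Section 5.2]. Since $\mathcal A$ is antisymmetric and anticommutes with $\mathcal R$, this gives $P_t^*=\mathcal RP_t\mathcal R$. Second, for $t>0$, $P_t$ is bounded from $L^2(\bar\pi)$ to $H^1(\bar\pi)$ when $\nabla^2f$ is bounded [21, Appendix A.21].

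The identity $\int(x\cdot\nabla f-d)h^2\,\mathrm d\pi=2\int h\,x\cdot\nabla h\,\mathrm d\pi$ and Young's inequality give

$$
\int\Big(\frac m2|x|^2-b-d\Big)h^2\,\mathrm d\pi\le\frac2m\int|\nabla h|^2\,\mathrm d\pi. \tag{A.1}
$$

By (A.1), its analogue in $v$, and Rellich's theorem, $H^1(\bar\pi)$ embeds compactly in $L^2(\bar\pi)$. Hence $P_t$ is compact for $t>0$.

**Part (i).** By taking limits, it suffices to treat $0\le a<\mu_*$. Then $S=\sup_te^{at}\|P_t\|_0$ lies in $[1,\infty)$. Let $g$ be a mean-zero unit vector in the domain of $\mathcal L$, and put $g_t=P_tg$. Since $\mathcal N\ge1$ on odd functions,

$$
\frac{\mathrm d}{\mathrm dt}\|g_t\|^2=-2\gamma\|\nabla_vg_t\|^2\le-2\gamma\|g_t^-\|^2=-\gamma\|g_t\|^2+\gamma\langle g_t,\mathcal Rg_t\rangle .
$$

The key point is that the last term is only linear in $S$:

$$
\langle g_t,\mathcal Rg_t\rangle=\langle P_{2t}g,\mathcal Rg\rangle\le Se^{-2at}.
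$$

Integrating,

$$
\|g_t\|^2\le e^{-\gamma t}+\frac{\gamma S}{\gamma-2a}\big(e^{-2at}-e^{-\gamma t}\big)\le\frac{\gamma S}{\gamma-2a}e^{-2at}.
$$

Thus $S^2\le\gamma S/(\gamma-2a)$, which proves (i).

**Part (ii).** Let $\mathcal F$ be the closure of the even test functions in the norm $(\|g\|^2+\mathcal E_0(g))^{1/2}$. For $0\le a\le a'<\gamma$,

$$
\mathcal E_a\le\mathcal E_{a'}\le\frac{\gamma-a}{\gamma-a'}\mathcal E_a. \tag{A.2}
$$

So $\nu$ is continuous and nondecreasing.

If $u$ is in the domain of $\mathcal L$, then $u^+\in\mathcal F$. This follows by approximation from the core, using $\gamma\|\nabla_vu\|^2=-\langle\mathcal Lu,u\rangle$ and $\mathcal Au^+=(\mathcal Lu)^-+\gamma\mathcal Nu^-$.

Now suppose $\varphi=-(\mathcal L+a)u$ is even. The odd part of this equation reads $u^-=(\gamma\mathcal N-a)^{-1}\mathcal Au^+$. Substituting into the even part gives

$$
\mathcal E_a(u^+,g)-a\langle u^+,g\rangle=\langle\varphi,g\rangle\qquad(g\in\mathcal F). \tag{A.3}
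$$

Let $a_0$ be the infimum in (ii). Suppose first that $\mu<\gamma/2$. By compactness there is a mean-zero $u\ne0$ with $\mathcal Lu=-zu$ and $\operatorname{Re}z=\mu$. Then

$$
\mu\|u\|^2=\gamma\|\nabla_vu\|^2\ge\gamma\|u^-\|^2,
$$

so $u^+\neq0$ and $\langle u,\mathcal Ru\rangle>0$. As $\mathcal{RL}$ is symmetric, $z\langle u,\mathcal Ru\rangle$ is real. Hence $z=\mu$, and $u$ may be taken real. Equation (A.3) with $\varphi=0$ and $g=u^+$ gives $\nu(\mu)\le\mu$. Thus $a_0\wedge\gamma/2\le\mu_*$, and this is trivial when $\mu\ge\gamma/2$.

For the converse, suppose $a<\mu_*$ and $\nu(a)\ge a$. Given a mean-zero $g\in\mathcal F$, put $u=-(\mathcal L+a)^{-1}g$. The form $\mathcal E_a-a$ is nonnegative on mean-zero functions. Cauchy–Schwarz for this form, together with (A.3), gives

$$
\|g\|^4\le\big(\mathcal E_a(g)-a\|g\|^2\big)\langle g,u^+\rangle .
$$

Consequently,

$$
\nu(a)\ge a+1/\|(\mathcal L+a)^{-1}\|_0. \tag{A.4}
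$$

If $a_0<\mu_*$, continuity gives $\nu(a_0)=a_0$, contradicting (A.4). This proves (ii).

**Part (iii).** By (ii) and continuity, $\nu(\mu_*)\ge\mu_*$. Hence (A.2) yields

$$
\mu_*(\gamma-\mu_*)\le\gamma\,\nu(0), \tag{A.5}
$$

and in particular $\mu_*\le2\nu(0)$.

Test (3.1) with truncations of $H$. We have $\mathcal AH=0$, $\|\nabla_vH\|^2=d$ and $\operatorname{Var}H\ge d/2$, so $\nu(0)\le2\gamma$. Since $a_0\ge\nu(0)$, it follows that $\mu_*\ge\nu(0)/4$.

Part (i) with $a=\mu_*/2$ gives $t_{\rm rel}\le C/\mu_*$. Conversely, $\|\mathcal L^{-1}\|_0\le\int_0^\infty\|P_t\|_0\,\mathrm dt\le2t_{\rm rel}$. So (A.4) at $a=0$ gives $\nu(0)\ge1/(2t_{\rm rel})$. ∎

## A.2 Proof of Corollary 3.4

The following lemma is a form of the estimate in [8].

**Lemma A.1.** For each even test function $g$, there is $h\in H^1(\pi)$ with

$$
M\|g-h\|^2+\|\nabla h\|^2\le C\big(M\|\nabla_vg\|^2+\|\mathcal Ag\|_{-1}^2\big).
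$$

*Proof of Corollary 3.4.* For $g=h(x)$ we have $\|\mathcal Ag\|_{-1}=\|\nabla h\|$. Hence $\nu(0)\le\lambda_*/\gamma$, and (A.5) gives $\mu_*(\gamma-\mu_*)\le\lambda_*$. Both upper bounds follow from $\gamma-\mu_*\ge\gamma/2\ge\mu_*$.

The Cramér–Rao inequality gives $\operatorname{Var}_\pi x_1\ge1/M$, so $\lambda_*\le M$. By Lemma A.1,

$$
\operatorname{Var}g\le2\|g-h\|^2+\frac{2\|\nabla h\|^2}{\lambda_*}\le\frac C{\lambda_*}\big(M\|\nabla_vg\|^2+\|\mathcal Ag\|_{-1}^2\big).
$$

The lower bound follows from (3.1) and Theorem 3.3(iii). ∎

## A.3 Proof of Theorem 3.6

We first use the step approximation of [13]. Let $\psi$ be the positive part of a first nonconstant eigenfunction of $\mathcal L_o$. Choose its sign and scale so that $\pi(\psi>0)\le1/2$ and $\|\psi\|=1$. Then $\|\nabla\psi\|^2=\lambda_*$.

Put $\beta=2\lambda_*/(N\lambda_N)$. Choose levels $0=t_0<t_1<\cdots$ successively so that each function $\operatorname{dist}(\psi,\mathbb R\setminus[t_{j-1},t_j])$ has squared norm $\beta$. Stop at the first $J$ with $\|(\psi-t_J)_+\|^2\le\beta$.

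These functions have essentially disjoint supports and total Dirichlet energy at most $\lambda_*$. If $J\ge2N$, then $N+1$ of them have energy at most $\lambda_*/N$, and hence Rayleigh quotient at most $\lambda_N/2$. This contradicts the min–max principle. So $J<2N$, and the set $\Sigma=\{t_0,\dots,t_J\}$ satisfies

$$
\|\operatorname{dist}(\psi,\Sigma)\|^2\le2N\beta=4\lambda_*/\lambda_N .
$$

Let $G(x)=\int_0^{\psi(x)}\operatorname{dist}(r,\Sigma)\,\mathrm dr$. The levels cut $[0,\psi]$ into at most $2N$ intervals, and an interval of length $l$ contributes at least $l^2/4$. Therefore $G\ge\psi^2/(8N)$, and

$$
\int G\,\mathrm d\pi\ge\frac1{8N},\qquad\int|\nabla G|\,\mathrm d\pi\le\frac{2\lambda_*}{\sqrt{\lambda_N}} .
$$

Run (1.1) in stationarity until time $t=3/\mu_*$. Theorem 3.3(i) with $a=\mu_*/2$ gives $\|P_t\|_0\le1/2$. Thus $\mathbb P(X_0\in A,X_t\notin A)\ge\pi(A)/4$ whenever $\pi(A)\le1/2$. Integrating over the level sets of $G$,

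$$
\frac12\int G\,\mathrm d\pi\le\mathbb E|G(X_t)-G(X_0)|\le t\,\mathbb E|\nabla G(X_0)\cdot V_0|\le t\int|\nabla G|\,\mathrm d\pi .
$$

This proves the first claim.

For the second, let $r^2=4(b+d)/m$. Cover the ball of radius $r$ by $N\le(CMr^2)^d$ disjoint cubes of diameter $1/(Mr)$. A minimizer of $f$ lies within distance $r/2$ of the origin, so $f$ oscillates by at most $2$ on each cube. If $h$ has zero $\pi$-mean on every cube, then $\int_{|x|\le r}h^2\,\mathrm d\pi\le C\|\nabla h\|^2$. By (A.1), $\|h\|^2\le C\|\nabla h\|^2/m$. Hence $\lambda_N\ge cm$. ∎

## A.4 Proof of Theorem 3.9

Divide the curve into $\lceil\ell\rceil$ equal arcs, and call the corresponding parts of $\mathcal T$ *cells*. For a function $\phi$ of $s$, write $|\phi|_\Gamma^2=\ell^{-1}\int_0^\ell\phi^2\,\mathrm ds$. The momenta conjugate to $s$ and $y$ are

$$
p=(1-\kappa\cdot y)\,v\cdot\Gamma',\qquad w=F^\top v .
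$$

Let $\mathcal G$ be the set of phase points over $\mathcal T$ with $3\le p\le4$ and $|(y,w)|\le d/2$.

**Lemma A.2.** Under Assumption 3.8, $\pi(\operatorname{dist}(x,\Gamma)>d)\le e^{-d^2/3}$. Each cell has mass $\Theta(1/\ell)$, and $\mathcal G$ has conditional probability at least $c$ given any cell. If $\phi(s)$ is the step function of cell means of $h\in H^1(\pi)$, then

$$
\|(h-\phi)1_{\mathcal T}\|\le C\|\nabla h\|,\qquad\|h\|\lesssim\|\nabla h\|+|\phi|_\Gamma .
$$

The next lemma expresses the absence of backscattering.

**Lemma A.3.** Under Assumption 3.8, the following hold.

(a) There is a smooth function $0\le J\le1$, compactly supported over $\mathcal T$ and equal to $1$ on $\mathcal G$. It satisfies $|\nabla_vJ|\lesssim1$ and $|\mathcal AJ|\lesssim e^{-3d}$, and $1\le\mathcal As\le5$ on its support.

(b) For $\eta=d^{-5}$, every leapfrog trajectory started in $\mathcal G$ stays over $\mathcal T$ for $4e^d/\eta$ steps. During this time $s$ increases by between $\eta$ and $6\eta$ per step, and $H$ stays within $1$ of its initial value.

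*Proof of Theorem 3.9.* Let $h_0=\cos(2\pi s/\ell)\chi(|y|/d)$, where $\chi$ is smooth, equals $1$ on $[0,3]$ and vanishes beyond $7/2$. Its gradient is $O(1/\ell)$ where $|y|\le3d$, and is bounded everywhere. By Lemma A.2, $\operatorname{Var}h_0\ge c$ and $\|\nabla h_0\|^2\le C/\ell^2$. Likewise, a reversible chain with steps of length at most $d$ has Dirichlet form $O(d^2/\ell^2)$ at $h_0$. With Corollary 3.4, this proves all the upper bounds.

For the lower bounds, let $g$ be an even test function and put $\delta=\|\nabla_vg\|+\|\mathcal Ag\|_{-1}$. Take $h$ from Lemma A.1, and let $\phi$ be its step function of cell means. Subtract the same constant from $g,h,\phi$ so that $\int_0^\ell\phi\,\mathrm ds=0$. Lemmas A.1 and A.2 give

$$
\|(g-\phi)1_{\mathcal T}\|\lesssim\delta,\qquad\|g\|\lesssim\delta+|\phi|_\Gamma. \tag{A.6}
$$

The primitive $\Phi(s)=\int_0^s\phi$ is periodic, and $|\Phi|\le\ell|\phi|_\Gamma$. Antisymmetry of $\mathcal A$, applied to $J\Phi$, gives

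$$
\langle\phi,J\phi\,\mathcal As\rangle=-\langle\mathcal Ag,J\Phi\rangle-\langle g-\phi,J\phi\,\mathcal As\rangle-\langle g,\Phi\,\mathcal AJ\rangle .
$$

The left side is at least $c|\phi|_\Gamma^2$. Since $\mathcal Ag$ is odd, the first term on the right is at most $\|\mathcal Ag\|_{-1}\|\Phi\nabla_vJ\|$. Using (A.6) and Lemma A.3(a), we obtain

$$
|\phi|_\Gamma\lesssim\ell\|\mathcal Ag\|_{-1}+\delta+\ell e^{-3d}(\delta+|\phi|_\Gamma).
$$

The last term can be absorbed because $\ell\le e^d$. Hence

$$
\operatorname{Var}g\lesssim\|\nabla_vg\|^2+\ell^2\|\mathcal Ag\|_{-1}^2 .
$$

The lower bound on $\mu_*$ follows from (3.1) and Theorem 3.3(iii). Taking $g$ independent of $v$ gives $\lambda_*\gtrsim\ell^{-2}$. ∎

## A.5 Proof of Theorem 3.10

The chain is lazy and $\pi$-reversible [22]. Let $\mathcal D$ be its Dirichlet form. We prove that, for bounded $h$,

$$
\operatorname{Var}_\pi h\le C\eta^{-2}\big(\mathcal D(h)+e^{-d^2/3}\|h\|_\infty^2\big). \tag{A.7}
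$$

Let $\phi$ be the step function of cell means of $h$. Subtracting a constant, assume $\int_0^\ell\phi\,\mathrm ds=0$.

**Short moves mix each cell.** On an arc times $\mathbb R^{d-1}$, consider the following reference chain. It moves $s$ by a reflected Gaussian step of variance $\eta^2$. Independently, it replaces $y$ by $\sqrt{1-\eta^2}\,y+\eta\xi$, with $\xi\sim N(0,I)$. This chain is reversible for the product of the uniform and Gaussian laws, and its gap is at least $c\eta^2$.

In stationarity, except with probability $e^{-d^2/3}$, both endpoints of a step have $|y|<4d$ and their coordinate distance $\rho$ is at most $\eta d$. For such pairs, the reference transition density is at most $C(2\pi\eta^2)^{-d/2}e^{-\rho^2/(2\eta^2)}$.

The move with $j=1$ is the Metropolis chain with proposal $N(x-\frac{\eta^2}2\nabla f(x),\eta^2I)$. For the same pairs, $|x-x'|\le(1+4d/R)\rho$ and $|\nabla f|\le Cd$. So the proposal density in either direction is at least

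$$
(2\pi\eta^2)^{-d/2}\exp\Big(-\frac{\rho^2}{2\eta^2}-\frac{Cd^3}R-C\eta d^2\Big).
$$

Also $\pi(x)$ and $\pi(x')$ agree within a constant factor. On a cell, the conditional law of $\pi$ is comparable to the reference law. Extend $h$ by zero for $|y|\ge4d$, apply the reference spectral gap, and sum over the cells. This gives

$$
\|(h-\phi)1_{\mathcal T}\|^2\le C\eta^{-2}\big(\mathcal D(h)+e^{-d^2/3}\|h\|_\infty^2\big). \tag{A.8}
$$

**Long moves mix the cells.** Let $(x^j,v^j)$ be a leapfrog trajectory started from $\bar\pi$, with arc coordinates $s^j$. By Lemma A.3(b) and $L\eta\ge2\ell$, a trajectory started in $\mathcal G$ spends a fraction at least $c/\ell$ of its first $L$ steps in each cell. Since $\phi$ has mean zero along the curve,

$$
\frac1L\sum_{j=1}^L\mathbb E\big[1_{\mathcal G}(\phi(s^j)-\phi(s^0))^2\big]\ge c|\phi|_\Gamma^2 .
$$

On $\mathcal G$ the energy error is at most $1$, so the acceptance probability is at least $1/e$. Since leapfrog preserves volume, the energy bound also gives

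$$
\mathbb E\big[1_{\mathcal G}(h-\phi)^2(x^j)\big]\le e\|(h-\phi)1_{\mathcal T}\|^2 .
$$

Therefore $|\phi|_\Gamma^2\le C\mathcal D(h)+C\|(h-\phi)1_{\mathcal T}\|^2$. With (A.8) and Lemma A.2, this proves (A.7).

**Conclusion.** Let $h_k$ be the density of $x_k$ with respect to $\pi$. Then $\|h_k\|_\infty\le e^{2d}$. By laziness and (A.7),

$$
\operatorname{Var}h_{k+1}\le\operatorname{Var}h_k-\mathcal D(h_k)\le(1-c\eta^2)\operatorname{Var}h_k+e^{4d-d^2/3}.
$$

After $K\ge Cd\eta^{-2}$ iterations the variance is at most $e^{-2d}$, which gives the total variation bound. The cost is $O(KL)=O(d^{16}\ell)$. ∎

## A.6 Proof of Theorem 3.11

**Curves.** By concentration on the sphere, there are $e^{cd}$ unit vectors with pairwise inner products at most $1/100$ in absolute value. Let $\sigma=d^7$ and $\Delta=d^9$, and call these vectors, multiplied by $\Delta$, *vertices*.

A cyclic sequence of at least twelve distinct vertices defines a closed polygon. Parametrize each edge by an interval of length $\Delta$. Let $\Gamma$ be the convolution of the polygon with a Gaussian kernel of width $\sigma$. Let $\widetilde\Gamma$ be its convolution with a smooth, symmetric, normalized truncation of that kernel, which is cut off between $\Delta/8$ and $\Delta/4$. The two curves differ by at most $e^{-d^3}$ in $C^2$.

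With $|t-t'|$ denoting cyclic distance, we have

$$
|\widetilde\Gamma(t)-\widetilde\Gamma(t')|\ge c(|t-t'|\wedge\Delta). \tag{A.9}
$$

Indeed, if $|t-t'|\le\Delta/2$, only two adjacent edges contribute, say those through $\Delta a_1,\Delta a_2,\Delta a_3$. Both edge velocities have inner product at least $0.97$ with $a_3-a_1$, which gives (A.9). Otherwise, each point is a convex combination of at most three consecutive vertices, with mean index $t/\Delta$ or $t'/\Delta$. The two weight vectors then differ by at least $c$, and near-orthogonality gives (A.9).

Both curves have speed $\Theta(1)$ and curvature $O(1/\sigma)$. By (A.9), their tubes of radius $2r$ are embedded for some $r=c\sigma$.

On $|\operatorname{Im}t|\le\sigma$, Gaussian convolution gives $|\Gamma'|\le C$ and $|\Gamma''|\le C/\sigma$. Hence $\operatorname{Re}(\Gamma'\cdot\Gamma')\ge c$ on a strip of width $c\sigma$, and the arc-length parametrization is holomorphic on such a strip. The frame solves the linear equation $F'=-\Gamma'\Gamma''^\top F$ with coefficients $O(1/\sigma)$, so it is bounded there. Thus $|\kappa|\le C/\sigma\le1/R$ for $|\operatorname{Im}s|<R$.

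**Potentials.** Translate so that $\widetilde\Gamma$ passes through the origin. It then lies in the ball of radius $2\Delta$. Put $m=r^2/(64\Delta^2)$ and

$$
f_1=\tfrac12\operatorname{dist}(x,\widetilde\Gamma)^2,\qquad f_2=\tfrac18r^2+\tfrac m2|x|^2,\qquad f=f_2-\theta(f_2-f_1).
$$

Here $\theta$ is a fixed smooth function with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$.

We have $f=f_1$ on $\mathcal T$, and $f=f_2$ wherever $\operatorname{dist}(x,\widetilde\Gamma)\ge r$. So $f$ is smooth and dissipative, with $M=O(d^{14})$, $1/m=O(d^4)$ and $b=O(d^{16})$. Condition (b) holds with $W=W_1=0$, because the nearest-point projections onto $\Gamma$ and $\widetilde\Gamma$ differ by at most $Cde^{-d^3}$ on $\mathcal T$.

For (c), note that $e^{-f}$ is comparable to $\omega_1+\omega_2$, where $\omega_1=e^{-f_1}1\{f_1\le r^2/2\}$ and $\omega_2=e^{-f_2}$. The Gaussian $\omega_2$ has at least half its mass in $\{|x|\le r/2\}$, and $\omega_2\le\omega_1$ there. Its Poincaré inequality gives

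$$
\int h^2\omega_2\le\frac Cm\int|\nabla h|^2\omega_2+C\int h^2\omega_1 .
$$

The Gaussian Poincaré inequality on each normal disc of $\widetilde\Gamma$ gives

$$
\int h^2\omega_1\le C\int|\nabla h|^2\omega_1+C\int_{\mathcal T}h^2\omega_1 .
$$

Together these prove (c).

**The hard family.** Choose $Q=e^{\Omega(d)}$ so that $6Q+6Q^2$ vertices are available and $24Q\Delta\le e^d$. Start with a cycle $u_1,\dots,u_{6Q}$, and place the origin at the midpoint of the edge $u_{6Q}u_1$. Let $f^{(0)}$ be its potential. For $1\le i\le Q$, define $f^{(i)}$ by inserting $6Q$ further vertices, used only for this $i$, between $u_{6i-3}$ and $u_{6i-2}$. All lengths are $\Theta(Q\Delta)$.

Consider convex combinations of at most three vertices chosen from $u_{6i-4},\dots,u_{6i-1}$ and the vertices inserted for $i$. Let $U_i$ be the closed $r$-neighborhood of these combinations. By near-orthogonality, the sets $U_i$ are disjoint. Moreover, $f^{(i)}=f^{(0)}$ outside $U_i$. The target of $f^{(i)}$ gives $U_i$ mass at least $1/3$, since about half of its curve lies there.

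Suppose an algorithm makes at most $Q/100$ queries, and run it on $f^{(0)}$ with this budget. For some $i$, the probability that a query or the output lies in $U_i$ is at most $1/50$. Outside this event, the runs on $f^{(0)}$ and $f^{(i)}$ coincide. The error on $f^{(i)}$ is therefore at least $1/3-1/50>1/4$. ∎

# B Proof of technical lemmas

## B.1 Proof of Lemma A.1

Let $\bar g$ be the average of $g$ over $v$, and let $h=M(M+\mathcal L_o)^{-1}\bar g$. Put

$$
X^2=\langle\bar g,\mathcal L_oh\rangle=\|\nabla h\|^2+\|\mathcal L_oh\|^2/M .
$$

Bochner's identity and Assumption 3.1 give $\|\nabla^2h\|^2\le MX^2$, in the Hilbert–Schmidt norm. Also

$$
\mathcal A(v\cdot\nabla h)=(vv^\top-I):\nabla^2h-\mathcal L_oh .
$$

Pair this identity with $g$, and use the Gaussian Poincaré inequality $\|g-\bar g\|\le\|\nabla_vg\|$:

$$
X^2=\langle\mathcal Ag,v\cdot\nabla h\rangle+\big\langle g-\bar g,(vv^\top-I):\nabla^2h\big\rangle\le X\big(\|\mathcal Ag\|_{-1}+\sqrt{2M}\|\nabla_vg\|\big).
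$$

Finally, $\|\nabla h\|\le X$ and $\|\bar g-h\|=\|\mathcal L_oh\|/M\le X/\sqrt M$. ∎

## B.2 Proof of Lemma A.2

In tube coordinates the Euclidean metric is $(1-\kappa\cdot y)^2\mathrm ds^2+|\mathrm dy|^2$, and $|\kappa\cdot y|\le4d/R$. On $\mathcal T$, the measure $\pi$ is therefore within constant factors of a multiple of $e^{-|y|^2/2}\,\mathrm ds\,\mathrm dy$.

Apply condition (c) to $1-\chi(|y|/d)$, extended by $1$ outside $\mathcal T$. This gives $\pi(\mathcal T^c)\le e^{-d^2}$. The claims about masses and about $\mathcal G$ then follow from Gaussian tail bounds.

A cell is comparable to the product of an interval of length at most one and a Gaussian restricted to a ball. It therefore has Poincaré constant $O(1)$, which proves the first inequality. Condition (c) gives the second. ∎

## B.3 Proof of Lemma A.3

We need a dimension-free form of the classical averaging theorem [16, 18]. Fix a norm on complexified phase space. For a real set $D$, let $D_\rho$ be its complex $\rho$-neighborhood.

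**Lemma B.1.** Let $(h_t)_{0\le t\le1}$ be a piecewise continuous family of real Hamiltonians, holomorphic on $D_1$. Suppose that on $D_1$ we have $|h_t|\le A$, and the Hamiltonian vector fields have norm at most $\delta$. Let $\Psi$ be the time-one map, and let $n\ge1$ be an integer with $n\delta\le1/12$. Then there is a real function $I$, holomorphic on $D_{1/2}$, with

$$
\Big|I-\int_0^1h_t\,\mathrm dt\Big|\le4An\delta\ \text{ on }D_{1/2},\qquad|I\circ\Psi-I|\le4A\,3^{-n}\ \text{ on }D .
$$

Every symplectic symmetry shared by the domain and all $h_t$ also preserves $I$.

*Proof of Lemma A.3.* Ignore $W_2$ at first. In the canonical coordinates $(s,p,y,w)$, the kinetic and potential energies are

$$
T=\tfrac12w\cdot w+T_1,\quad T_1=\frac{p^2}{2(1-\kappa\cdot y)^2},\qquad U=\tfrac12y\cdot y+U_1,\quad U_1=W+W_1 .
$$

Let $s$ range over $\mathbb R$. Going once around the curve acts by $(s,p,y,w)\mapsto(s+\ell,p,Oy,Ow)$ for an orthogonal matrix $O$. All Hamiltonians below are invariant under this map, so the functions we construct are single-valued on phase space.

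Use the norm $\max\{2|s|/R,\ |p|/d,\ |(y,w)|/d\}$ and the real domain

$$
D=\{|p|\le d,\ |(y,w)|\le d\}.
$$

On the complex set $\{|\operatorname{Im}s|\le R/2,\ |p|\le2d,\ |(y,w)|\le3d\}$, we have $T_1=p^2/2+O(d^3/R)$ and $U_1=W+O(1/R)$. By Cauchy's estimates, the vector fields of $T_1$ and $U_1$ have norm $O(d/R)=O(d^{-5})$ there.

**Two approximate invariants.** Leapfrog is the flow of the time-dependent Hamiltonian $a_tT+b_tU$. Here $(a_t,b_t)=(0,2)$ on the first and last quarters of each step, and $(2,0)$ on the middle half.

Apply Lemma B.1 to one step, rescaled to unit time, with $A=O(\eta d^2)$, $\delta=O(\eta)$ and $n=3d$. Dividing by $\eta$, we obtain a function

$$
\widetilde H=H+O(d^{-2}) \tag{B.1}
$$

which changes by $\lesssim e^{-3d}$ in one step from $D$.

Next take $q=\lceil2\pi/\eta\rceil$ steps, which is one transverse period. Let $S_t$ be the linear flow of $\frac12(a_t\,w\cdot w+b_t\,y\cdot y)$. It acts on $(y,w)$ by a $2\times2$ symplectic matrix, which for $t\le7$ is within $O(\eta)$ of rotation by the angle $t$. The $q$-step map is the flow of $(a_tT_1+b_tU_1)\circ S_t$ over $[0,q\eta]$, followed by $S_{q\eta}$.

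Since $S_{q\eta}=\mathrm{Id}+O(\eta)$, it is the time-one map of a quadratic Hamiltonian with coefficients $O(\eta)$. Concatenate the two flows and apply Lemma B.1 with $A=O(d^2)$, $\delta=O(d^{-5})$ and $n=3d$. Dividing by $q\eta$, we obtain a function

$$
\widetilde E=\tfrac12p^2+W(s)+O(d^{-2}) \tag{B.2}
$$

which changes by $\lesssim e^{-3d}$ in $q$ steps from $D$. Taking $a_t=b_t=1$ gives a function of the same form for the time-$2\pi$ map of the exact flow.

For either dynamics started in $D$, both $p$ and $|(y,w)|$ change by $o(1)$ over any time $|t|\le7$. By Cauchy's estimates, these flow maps and the functions $\widetilde H,\widetilde E$ have Lipschitz constants $\lesssim1$ on $D$.

**Part (b).** Restoring $W_2$ changes each velocity update by at most $\eta e^{-3d}$. By the Lipschitz bounds, both approximate conservation laws remain valid. As long as the trajectory stays in $D$, the total drift of each invariant over $4e^d/\eta$ steps is $\lesssim e^{-2d}$.

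On $\mathcal G$ we have $p^2/2+W\in[3.5,9]$ and $H\le d^2/8+10$. Argue by induction over blocks of $q$ steps. Equation (B.2) keeps $p$ in $[2,5]$; its sign cannot flip, since it changes by $o(1)$ per block. Equation (B.1) keeps $H$ within $o(1)$ of its initial value, so $|(y,w)|\le0.6d$. The trajectory therefore remains in $D$. Each step increases $s$ by $\eta(p+o(1))$, which proves (b).

**Part (a).** Let $\Psi_t$ be the exact flow without $W_2$, with energy $H_0=T+U$ and approximate invariant $\widetilde E$. Choose smooth cutoffs with values in $[0,1]$:

- $\chi_1$ equals $1$ on $[3.4,9.1]$ and is supported in $[3,10]$;
- $\chi_2$ equals $1$ below $1/7$ and vanishes above $1/6$.

Define $J_0=\chi_1(\widetilde E)\chi_2(H_0/d^2)1\{p>0\}$ on $D$, and $J_0=0$ elsewhere. On its support, $1.9\le p\le4.8$ and $|(y,w)|\le0.6d$. Thus $J_0$ is smooth, and trajectories through its support stay in $D$ for $|t|\le2\pi$. Consequently $|J_0\circ\Psi_{2\pi}-J_0|\lesssim e^{-3d}$. Put

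$$
J=\frac1{2\pi}\int_0^{2\pi}J_0\circ\Psi_t\,\mathrm dt
$$

on $D$, and extend it by zero. Then $J=1$ on $\mathcal G$ and $|\nabla_vJ|\lesssim1$. On the support of $J$, $\mathcal As=p/(1-\kappa\cdot y)^2\in[1,5]$. Finally,

$$
\mathcal AJ=\frac{J_0\circ\Psi_{2\pi}-J_0}{2\pi}-\nabla W_2\cdot\nabla_vJ,
$$

so $|\mathcal AJ|\lesssim e^{-3d}$. ∎

# C Proof of additional lemmas

## C.1 Proof of Lemma B.1

Let $\Psi_\epsilon$ be the time-one map of $\epsilon h_t$. The Chen–Strichartz formula [19] states that, as a formal series in $\epsilon$, composition with $\Psi_\epsilon$ is the exponential of the Hamiltonian vector field of $\sum_{j\ge1}\epsilon^jI_j$. Here

$$
I_j=\sum_{\tau}c_\tau\int_{0<t_1<\dots<t_j<1}\{\cdots\{h_{t_{\tau(1)}},h_{t_{\tau(2)}}\},\cdots,h_{t_{\tau(j)}}\}\,\mathrm dt .
$$

The sum runs over permutations of $\{1,\dots,j\}$, the coefficients satisfy $|c_\tau|\le1$, and $I_1=\int_0^1h_t\,\mathrm dt$. A Hamiltonian is conserved by its own flow, so $\sum_j\epsilon^jI_j$ is formally invariant under $\Psi_\epsilon$.

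Each Poisson bracket is a derivative along a vector field of norm at most $\delta$. Apply Cauchy's estimate $j-1$ times, shrinking the domain by $1/(2n)$ each time. The simplex has volume $1/j!$, so

$$
|I_j|\le A(2n\delta)^{j-1}\quad\text{on }D_{1/2},\qquad j\le n .
$$

Put $I^\epsilon=\sum_{j\le n}\epsilon^{j-1}I_j$ and $I=I^1$. The first estimate and the symmetry claim follow at once.

For complex $|\epsilon|\le3$, we have $|I^\epsilon|\le2A$ on $D_{1/2}$ and $\Psi_\epsilon(D)\subset D_{1/2}$. At each point of $D$, the function $\epsilon\mapsto I^\epsilon\circ\Psi_\epsilon-I^\epsilon$ is therefore holomorphic and bounded by $4A$. By formal invariance, it vanishes to order $n$ at zero. The Schwarz lemma bounds its value at $\epsilon=1$ by $4A\,3^{-n}$. ∎
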